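\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[authoryear, round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{On a Short Proof of Differential Privacy for Penalty MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{Y16} on the
differential privacy of the penalty algorithm. Besides the runs of the algorithm
on two neighbouring data sets, we consider a third run, whose log-likelihood
ratio is extrapolated from theirs. The three densities satisfy a one-line
inequality, and its integral is the privacy guarantee. No composition theorem,
moment calculation or tail bound is needed. We obtain the theorem with its stated
constants, and thereby also close a gap of a factor $\sqrt{\log n}$ in the
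original proof.
\end{abstract}

\section{Introduction} \label{sec: intro}

A Markov chain Monte Carlo (MCMC) algorithm for Bayesian inference consults the
data at every iteration, so a long run may reveal much about a single individual.
Differential privacy \citep{DKMMN06, DMNS06} limits how much. Call two data sets
\emph{neighbours} if they differ in at most one entry.

\begin{defn}
\emph{\textbf{Differential privacy:}} A randomised algorithm $\mathcal{A}$ is
$(\epsilon, \delta)$-differentially private when
\[
P(\mathcal{A}(y) \in S) \leq e^{\epsilon} P(\mathcal{A}(\tilde{y}) \in S) + \delta
\]
for all neighbours $y, \tilde{y}$ and all measurable sets $S$ of outputs.
\end{defn}

\citet{Y16} observed that the Gaussian noise in the penalty algorithm of
\citet{CD99} provides such a guarantee; see also the later journal paper of
\citet{YE19}. His main theorem concerns $n$ observations and a log-likelihood
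ratio of sensitivity $\mathcal{O}(n^{-\alpha})$. It allows of order
$n^{2\alpha}/\log n$ iterations, at a fixed noise variance, with
$\epsilon = \mathcal{O}(1)$ and $\delta = o(1/n)$.

\subsection{Relevance of composition methods} \label{sec: earlier}

The argument of \citet{Y16} rests on two imported theorems, one on the Gaussian
mechanism \citep{DR14} and one on advanced composition \citep{DRV10}.
\citet{RKH21} analyse the algorithm instead with the tight Gaussian composition
formula of \citet{SMM19}. Tight bounds for adaptively chosen queries can be
proved with trade-off functions \citep{DRS22}, or with an online simulation based
on Cholesky factors \citep{ST22}.

Once the imported results are written out, the simplest route we know from
earlier work is that of concentrated or R\'enyi differential privacy
\citep{DRo16, BS16, ACG16, M17}. It has four steps, found in Lemmas 2.2--2.4 and
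3.5 of \citet{BS16}:
\begin{enumerate}
\item[(a)] compute an exponential moment of the privacy loss of one Gaussian release;
\item[(b)] carry it through the iterations by conditioning and induction;
\item[(c)] deduce a tail bound for the total loss from Markov's inequality;
\item[(d)] split the set $S$ according to whether the loss exceeds $\epsilon$.
\end{enumerate}
For Langevin algorithms, \citet{BJRD25} avoid composition theorems by applying
Girsanov's theorem to the whole trajectory. They obtain $(\epsilon, \delta)$-privacy
from a high-probability bound on the resulting density ratio.

\subsection{Contribution} \label{sec: contribution}

Let $P_{0}$ and $P_{1}$ be the laws of the run on two neighbours. We extend them
to a family $P_{s}$, $s \in \mathbb{R}$, of laws of runs of the same algorithm,
and show by comparing densities that
\begin{equation} \label{eq: domination}
P_{0} \leq e^{\epsilon} P_{1} + \delta P_{-\lambda}
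\end{equation}
for a suitable $\lambda > 0$. Privacy follows because $P_{-\lambda}$ is a
probability measure. This has three benefits.
\begin{itemize}
\item Steps (a)--(d) are replaced by the inequality $e^{r} + e^{-\lambda r} \geq 1$,
$r \in \mathbb{R}$. No integral is evaluated and no result on privacy or
concentration is invoked.
\item The dependence of each iteration on the earlier ones needs no separate
argument, since densities are compared at one fixed trajectory.
\item The constants stated by \citet{Y16} are recovered for all values of
$\alpha$, $\beta$ and $k_{0}$ in his theorem. The proof printed there yields only
$\epsilon = \mathcal{O}(\sqrt{\log n})$; see Section \ref{sec: variance}.
\end{itemize}

What we offer is the argument, and its ingredients have clear precedents. The
numerical bound in part (i) of Theorem \ref{thm: main} is the one that steps
(a)--(d) give. The density of $P_{s}$ is the discrete Girsanov density, or
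exponential martingale, and passing to $P_{-\lambda}$ is the exponential tilting
behind the methods of \citet{W44} and \citet{C52}. For a single release, a
Gaussian with extrapolated mean appears when \citet[Lemma 2.4]{BS16} complete the
square. The saving comes from extrapolating the whole run and using its law
directly as the remainder in \eqref{eq: domination}.

\subsection{Outline}

Section \ref{sec: penalty} recalls the algorithm. Section \ref{sec: privacy}
states and proves the theorem and then discusses the noise variance. Section
\ref{sec: conclusion} concludes. The Appendix contains an example that is not
needed for the theorem.

\section{The penalty algorithm} \label{sec: penalty}

Let $y = y_{1:n} \in \mathcal{Y}^{n}$ be the data, and let $\eta$ be a prior
density on $\Theta \subseteq \mathbb{R}^{d_{\theta}}$. The target is the posterior
$\pi_{n}(\theta) \propto \eta(\theta) \prod_{i = 1}^{n} p(y_{i} | \theta)$, and the
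log-likelihood ratio is
\[
d_{n}(y, \theta, \theta') = \sum_{i = 1}^{n}
\left[ \log p(y_{i} | \theta') - \log p(y_{i} | \theta) \right].
\]
As in \citet{Y16}, $d_{n}$ is real valued, and neither the initial value
$\theta_{0}$ nor the proposal kernel $q_{n}$ depends on the data. For a noise
variance $\sigma^{2} > 0$, iteration $t \geq 1$ consists of three steps.
\begin{enumerate}
\item Draw $\theta'_{t} \sim q_{n}(\cdot | \theta_{t-1})$.
\item Draw $x_{t} \sim \mathcal{N}(d_{n}(y, \theta_{t-1}, \theta'_{t}), \sigma^{2})$.
\item Put $\theta_{t} = \theta'_{t}$ with probability
\[
\min \left\{ 1, \frac{\eta(\theta'_{t}) \, q_{n}(\theta_{t-1} | \theta'_{t})}
{\eta(\theta_{t-1}) \, q_{n}(\theta'_{t} | \theta_{t-1})}
\exp\left( x_{t} - \sigma^{2}/2 \right) \right\},
\]
and put $\theta_{t} = \theta_{t-1}$ otherwise.
\end{enumerate}
The correction $\sigma^{2}/2$ keeps $\pi_{n}$ invariant \citep{CD99}, although we
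shall not use this fact.

\section{Differential privacy of the penalty algorithm} \label{sec: privacy}

\subsection{The algorithm as seen by the adversary} \label{sec: view}

After $k$ iterations the adversary holds the \emph{view}
$w = (\theta'_{t}, x_{t}, \theta_{t})_{1 \leq t \leq k}$, that is, all proposals,
noisy log-likelihood ratios and samples. A guarantee for the view covers any part
of it, such as the samples alone.

The data enter only through the mean in Step 2. We may therefore run the
algorithm with any measurable $f: \Theta^{2} \rightarrow \mathbb{R}$ in place of
$d_{n}(y, \cdot, \cdot)$, whether or not $f$ comes from a data set. The view then
has the probability distribution
\begin{equation} \label{eq: law}
\prod_{t = 1}^{k} q_{n}(d\theta'_{t} | \theta_{t-1}) \;
\phi_{\sigma}\big( x_{t} - f(\theta_{t-1}, \theta'_{t}) \big) \, dx_{t} \;
K(d\theta_{t} | \theta_{t-1}, \theta'_{t}, x_{t}),
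\end{equation}
where $\phi_{\sigma}$ is the density of $\mathcal{N}(0, \sigma^{2})$ and $K$ is the
kernel of Step 3. Only the Gaussian factors depend on $f$.

\subsection{The main result} \label{sec: main}

The only hypothesis is Assumption 1 of \citet{Y16}.

\begin{asmp} \label{asmp: sensitivity}
There are constants $c, \alpha > 0$ such that, for all $n$ and $t$, almost surely
along the run,
\[
\sup_{y, \tilde{y} \text{ neighbours}}
\left| d_{n}(y, \theta_{t-1}, \theta'_{t}) - d_{n}(\tilde{y}, \theta_{t-1}, \theta'_{t}) \right|
\leq c n^{-\alpha}.
\]
\end{asmp}

Part (ii) below is Theorem 1 of \citet{Y16}, with an explicit range for $\sigma$
added. Part (i) is the bound from which we derive it.

\begin{thm} \label{thm: main}
Let Assumption \ref{asmp: sensitivity} hold, and fix $\beta > 0$, $k_{0} > 0$ and
$\theta_{0} \in \Theta$. For $n \geq 2$, consider the view of
$k(n) = \lfloor k_{0} n^{2\alpha}/\log n \rfloor$ iterations of the penalty
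algorithm with noise variance $\sigma^{2}$. Write $b = 2\alpha + \beta$ and
$u = c\sqrt{k_{0}}/\sigma$.
\begin{enumerate}
\item[(i)] For every $\sigma > 0$, the view is
$(\epsilon_{n}, n^{-\beta})$-differentially private, where
\[
\epsilon_{n} = u \sqrt{2\beta} + \frac{u^{2}}{2 \log n}.
\]
\item[(ii)] There is a $\sigma > 0$ such that, for every $n \geq 2$, the view is
$(\bar{\epsilon}, \bar{\delta}_{n})$-differentially private, where
\[
\bar{\epsilon} = 2 \sqrt{k_{0} (2\alpha + \beta) \beta} \, \frac{c}{\sigma}
+ 4 k_{0} \frac{c^{2}}{\sigma^{2}} (2\alpha + \beta),
\qquad
\bar{\delta}_{n} = \frac{1.25 \, k_{0} n^{-\beta}}{\log n} + n^{-\beta}.
\]
Any $\sigma \leq 3 b c \sqrt{k_{0}/(2\beta)}$ will do, and if $b \geq 1/2$ then
any $\sigma > 0$ will do. In particular, when $\beta > 1$ every fixed $\sigma$
gives $\bar{\epsilon} = \mathcal{O}(1)$ and $\bar{\delta}_{n} = o(1/n)$.
\end{enumerate}
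\end{thm}

\paragraph{Remarks:} The original conclusion carries an `almost surely' inherited
from the assumption; we prove the privacy inequality without that qualification.
In the assumption itself, it does not matter which data set or which $\sigma$
drives the run. Indeed, the acceptance probability averaged over $x_{t}$ is $0$
or $1$ exactly when the fraction in Step 3 is $0$ or $\infty$ respectively, so the
null sets of $(\theta'_{t}, \theta_{t})_{t \leq k}$ depend on neither.

\paragraph{Proof of the main result:} All of the probability is in part (i). Part
(ii) is a comparison of constants.

\begin{proof}
(i) Fix neighbours $y, \tilde{y}$. For $s \in \mathbb{R}$, let $P_{s}$ be the
distribution \eqref{eq: law} with $k = k(n)$ and with $f$ equal to
\[
f_{s} = (1 - s) \, d_{n}(y, \cdot, \cdot) + s \, d_{n}(\tilde{y}, \cdot, \cdot).
\]
Thus $P_{0}$ and $P_{1}$ are the laws of the view on $y$ and on $\tilde{y}$. Define
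the following functions of the view:
\[
z_{t} = \frac{x_{t} - f_{0}(\theta_{t-1}, \theta'_{t})}{\sigma}, \qquad
\Delta_{t} = \frac{(f_{1} - f_{0})(\theta_{t-1}, \theta'_{t})}{\sigma}, \qquad
L = \sum_{t = 1}^{k} \Delta_{t} z_{t}, \qquad
V = \sum_{t = 1}^{k} \Delta_{t}^{2}.
\]
Dividing the Gaussian factors in \eqref{eq: law} gives
\begin{equation} \label{eq: ratio}
R_{s} := \frac{dP_{s}}{dP_{0}}
= \prod_{t = 1}^{k} \frac{e^{-(z_{t} - s\Delta_{t})^{2}/2}}{e^{-z_{t}^{2}/2}}
= e^{sL - s^{2} V/2}.
\end{equation}
By Assumption \ref{asmp: sensitivity}, $P_{0}$-almost surely
$V \leq k c^{2} n^{-2\alpha}/\sigma^{2} \leq v$, where $v = u^{2}/\log n$. Put
$\lambda = \sqrt{2\beta} \, (\log n)/u$, so that $\epsilon_{n} = \lambda v + v/2$
and $n^{-\beta} = e^{-\lambda^{2} v/2}$. Then, $P_{0}$-almost surely,
\begin{equation} \label{eq: key}
e^{\epsilon_{n}} R_{1} + n^{-\beta} R_{-\lambda}
\; \geq \; e^{L + \lambda v} + e^{-\lambda (L + \lambda v)} \; \geq \; 1,
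\end{equation}
because one of the two exponents is nonnegative. Integrating \eqref{eq: key} over
a measurable set $S$ against $P_{0}$, we obtain
\[
P_{0}(S) \leq e^{\epsilon_{n}} P_{1}(S) + n^{-\beta} P_{-\lambda}(S)
\leq e^{\epsilon_{n}} P_{1}(S) + n^{-\beta}.
\]

(ii) There is nothing to prove if $k(n) = 0$ or $\bar{\delta}_{n} \geq 1$.
Otherwise $k_{0}/\log n \geq n^{-2\alpha}$, so $1 > \bar{\delta}_{n} \geq 2 n^{-b}$
and $b \log n > \log 2 > 1/2$. Hence $\epsilon_{n} \leq u\sqrt{2\beta} + b u^{2}$.
Since $\bar{\epsilon} = 2u\sqrt{b\beta} + 4 b u^{2}$,
\[
\bar{\epsilon} - \epsilon_{n} \geq u \left( 2\sqrt{b\beta} + 3bu - \sqrt{2\beta} \right).
\]
This is nonnegative if $b \geq 1/2$, and also if $3bu \geq \sqrt{2\beta}$, that is,
if $\sigma \leq 3bc\sqrt{k_{0}/(2\beta)}$. As $\bar{\delta}_{n} \geq n^{-\beta}$,
the claim follows from (i).
\end{proof}

\subsubsection{On the constants and the noise variance} \label{sec: variance}

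Our choice of $\sigma$ differs from that in the proof of \citet{Y16}, where any
sufficiently large $\sigma$ is allowed. The following comments explain why; they
refer to the 2016 text only.

There, advanced composition gives a bound on $\epsilon$ whose first term is
\[
\sqrt{4 k b \log n \, \log(1/\delta')} \; \frac{c}{\sigma} \, n^{-\alpha}.
\]
With $\delta' = n^{-\beta}$ and $k = k(n)$, this term is asymptotic to
$2u\sqrt{b \beta \log n}$, but the next line of that proof bounds it by
$2u\sqrt{b\beta}$. The missing factor reflects a known inefficiency of advanced
composition for Gaussian noise \citep[footnote 2]{BS16}.

By Theorem \ref{thm: main}, the original statement, which asks only for some
$\sigma$, is nevertheless correct. When $b < 1/2$, however, $\sigma$ cannot be taken
arbitrarily large, because the leading term of $\epsilon_{n}$ is optimal. (The
proof is in the Appendix.)

\begin{prop} \label{prop: sharp}
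Fix $c, \alpha, \beta, k_{0}, \sigma > 0$. There are a model and proposals
satisfying Assumption \ref{asmp: sensitivity} with the following property. If
$0 \leq \epsilon < u\sqrt{2\beta}$ and $\delta_{n} = \mathcal{O}(n^{-\beta})$, then
for all large $n$ the view of $k(n)$ iterations is not
$(\epsilon, \delta_{n})$-differentially private.
\end{prop}

If $b < 1/2$ and $\sigma$ is large enough, then
$\bar{\epsilon}/u = 2\sqrt{b\beta} + 4bu < \sqrt{2\beta}$, and the proposition
applies to $(\bar{\epsilon}, \bar{\delta}_{n})$. Some upper bound on $\sigma$ is
therefore needed in part (ii) exactly when $b < 1/2$. The case of practical
interest, $\beta > 1$, needs none.

\section{Conclusion} \label{sec: conclusion}

The penalty algorithm remains well defined when its log-likelihood ratio is
extrapolated beyond those of two neighbouring data sets. One such extrapolated run
accounts for all of $\delta$, and the privacy theorem reduces to the identity
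\eqref{eq: ratio} and the inequality \eqref{eq: key}. The resulting $\epsilon_{n}$
has the best possible limit as $n$ grows. For numerical calibration at a given
$n$, the tight formula used by \citet{RKH21} remains preferable.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop: sharp}]
Take $\mathcal{Y} = \{0, 1\}$, $\Theta = \mathbb{R}$, a standard normal prior and
$p(y_{i} | \theta) = e^{\theta y_{i}}/(1 + e^{\theta})$. Then
$d_{n}(y, \theta, \theta')$ equals $(\theta' - \theta) \sum_{i} y_{i}$ plus a term
free of $y$, so its sensitivity is $|\theta' - \theta|$. Let $q_{n}$ be the random
walk whose increments are uniform on
\[
\{ h \in \mathbb{R} : (1 - 1/n) \, c n^{-\alpha} \leq |h| \leq c n^{-\alpha} \}.
\]
Assumption \ref{asmp: sensitivity} holds.

Use the notation of the proof of Theorem \ref{thm: main} with $y = (0, \ldots, 0)$
and $\tilde{y} = (1, 0, \ldots, 0)$, so that $\sigma \Delta_{t}$ is the $t$-th
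proposed increment. Under $P_{0}$ the $z_{t}$ are independent standard normal
variables, independent of all the increments. Given the increments, therefore,
$L \sim \mathcal{N}(0, V)$. Moreover, $V \log n \rightarrow u^{2}$ uniformly in the
increments.

Choose $a$ with $\epsilon < a < u\sqrt{2\beta}$, and let $S = \{ L \leq -a \}$. The
standard normal distribution function satisfies $\log \Phi(-r) \sim -r^{2}/2$ as
$r \rightarrow \infty$, so
\[
P_{0}(S) = \mathbb{E}_{P_{0}} \big[ \Phi(-a/\sqrt{V}) \big]
= n^{-a^{2}/(2u^{2}) + o(1)}.
\]
By \eqref{eq: ratio}, $R_{1} \leq e^{-a}$ on $S$. Hence
\[
P_{0}(S) - e^{\epsilon} P_{1}(S) \geq (1 - e^{\epsilon - a}) \, P_{0}(S)
= n^{-a^{2}/(2u^{2}) + o(1)}.
\]
Since $a^{2}/(2u^{2}) < \beta$, this exceeds $\delta_{n}$ for all large $n$.
\end{proof}

\end{document}
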